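# Minimization of quadratic and cubic functions on convex sets with prescribed recession cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex set is Frank-and-Wolfe if every quadratic function bounded below on it attains its infimum. For Motzkin decomposable sets this forces the recession cone to be polyhedral. We show that every closed convex cone $D\subset\mathbb R^n$ is nevertheless the recession cone of a Frank-and-Wolfe set $F$. For any $\theta>1/2$ one can arrange $\operatorname{dist}(x,D)=O(\|x\|^\theta)$ on $F$, and we construct a cone in $\mathbb R^4$ for which $o(\|x\|^{1/2})$ is impossible. For cubic functions and pointed cones the same holds with critical exponent $3/4$.

**Keywords.** Frank and Wolfe theorem · recession cone · Motzkin decomposition · asymptotes · cubic optimization

## 1. Introduction

By a theorem of Frank and Wolfe [4], the infimum of a quadratic function over a convex polyhedron is attained whenever it is finite. Martínez-Legaz, Noll and Sosa [12] call convex sets with this property *Frank-and-Wolfe sets*, and they investigate to what extent the property is decided by the recession cone. They prove that the sum of a compact convex set and a polyhedral cone is Frank-and-Wolfe [12, Theorem 2], a result which goes back to Kummer [9]. In [13, Theorem 2] they obtain the converse: if the sum of a compact set and a closed convex cone is Frank-and-Wolfe, then the cone is polyhedral.

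Further Frank-and-Wolfe sets arise when a polyhedron is cut by one convex quadratic inequality, as shown by Luo and Zhang [11]. Lee, Li and Pham [10] recently extended this to one convex polynomial inequality, proving a conjecture of Belousov and Klatte [2]. These sets again have polyhedral recession cones. Here we ask which other recession cones are possible, and how far the set then has to move away from its cone.

Our first result is that every closed convex cone $D\subset\mathbb R^n$ occurs. A Frank-and-Wolfe set $F$ with recession cone $D$ can be chosen so that
$$\operatorname{dist}(x,D)\le\omega(\|x\|)\qquad\text{for all }x\in F,$$
where $\omega\ge0$ is any prescribed continuous, concave, nondecreasing function with $\limsup_{r\to\infty}\omega(r)/\sqrt r=\infty$.

The main result is a matching lower bound on the exponent. We construct a pointed cone $D_*\subset\mathbb R^4$ such that *no* closed convex set with recession cone $D_*$ and $\operatorname{dist}(x,D_*)=o(\sqrt{\|x\|})$ is Frank-and-Wolfe. Flat asymptotes do not explain this, since they can be avoided with an arbitrarily slowly growing unbounded $\omega$. The example is also as simple as possible in two respects: no cone in $\mathbb R^3$, and no semialgebraic cone, has this property.

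One may also raise the degree of the objective. Andronov, Belousov and Shironin [1] extended the Frank and Wolfe theorem on polyhedra to cubic functions; see Klatte [7] for a detailed proof. We obtain attainment for cubics on sets with any prescribed pointed recession cone. The critical exponent is now $3/4$, and the same cone $D_*$ gives the lower bound. In both degrees, growth of exactly the critical order remains undecided.

The sets we construct have neither boundary rays nor asymptotes, so they are continuous in the sense of Gale and Klee [5]. For linear objectives, the influence of the gap between a set and its recession cone on attainment has recently been studied by Nguyen [14].

The paper is organized as follows. Section 2 introduces the deviation of a set from its recession cone. Section 3 gives a sufficient condition for attainment and the upper bounds. The lower bounds are proved in Section 4. Section 5 treats cases where arbitrarily slow deviation is enough.

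### Notations

Our terminology is that of [15]. The norm $\|\cdot\|$ is Euclidean, and $0^+F$ is the recession cone of the nonempty closed convex set $F$. A cone is *pointed* if it contains no line. Quadratic and cubic functions are polynomials of degree at most two and three. We put
$$\theta_2=\tfrac12,\qquad\theta_3=\tfrac34 .$$
A *rate* is a continuous, concave, nondecreasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$. The minimum of finitely many rates is a rate.

If a continuous function does not attain its infimum on $F$, then it has a minimizing sequence $x_j\in F$ with $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to d$. By [15, Theorem 8.2] we have $d\in0^+F$. We call this a *minimizing sequence with direction $d$*.

## 2. Deviation from the recession cone

A nonempty convex set $F\subset\mathbb R^n$ is called an *$FW_k$-set* if every polynomial of degree at most $k$ which is bounded below on $F$ attains its infimum on $F$. Thus the $FW_2$-sets are the Frank-and-Wolfe sets. Following [12], $F$ is a *$qFW$-set* if attainment holds for the quadratics which are quasiconvex and bounded below on $F$. Clearly $FW_3\Rightarrow FW_2\Rightarrow qFW$. We use the following known facts.

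- **(A)** Every $qFW$-set is closed, and so are its affine images [12, Lemma 1 and Proposition 1].
- **(B)** A convex set $F$ is $qFW$ iff every quadratic which is convex and bounded below on $F$ attains its infimum there, iff $F$ is closed and has no flat asymptotes in the sense of Klee [8]; see [12, Theorem 1].
- **(C)** If $F$ is $FW_2$, then so is $F\times\mathbb R^m$ [13, Proposition 4].

**Remark 1.** There is no point in considering $k\ge4$. An unbounded closed convex set $F$ of dimension at least two contains, in suitable affine coordinates, the half-strip $[0,1]\times[0,\infty)\times\{0\}$. The well-known quartic $x_1^2+(1-x_1x_2)^2$ is then positive on $F$ with infimum $0$.

**Definition 1.** The *deviation* of a nonempty closed convex set $F$ is the function
$$\Delta_F(r)=\sup\{\operatorname{dist}(x,0^+F):x\in F,\ \|x\|\le r\},$$
where $\sup\emptyset=0$. □

A Motzkin decomposable set, that is, the sum of a compact convex set and a closed convex cone, lies at finite Hausdorff distance from its recession cone. This weaker property does not force the recession cone of a Frank-and-Wolfe set to be polyhedral. A lower bound on the deviation will therefore require more than non-polyhedrality.

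**Example 2.1.** Let
$$D=\{(x,y,z)\in\mathbb R^3: z\ge0,\ i|x|\le y+i^4z\ \text{ for } i=1,2,\dots\},\qquad F=D\cap\{z\ge1\}.$$
Then $D+(0,0,1)\subset F\subset D$, so $0^+F=D$ and $\Delta_F=0$. The section of $D$ at $z=1$ is the epigraph of $\max_i(i|x|-i^4)$. It has infinitely many edges, so $D$ is not polyhedral. We claim that $F$ is Frank-and-Wolfe.

Suppose a quadratic $q$ has a finite unattained infimum $\gamma$ on $F$, and let $(x_j,y_j,z_j)$ be a minimizing sequence with direction $d$. If $d_3>0$, the sequence eventually lies in $F\cap\{|x|+|y|\le Mz\}$ for some $M$. This set is a polyhedron, because the constraints with $i^3\ge M$ are redundant on it. That contradicts the Frank and Wolfe theorem.

Hence $d_3=0$, which means $d=(0,1,0)$. Then $x_j,z_j=o(y_j)$, and $q$ has no term $y^2$. By Young's inequality, $F$ contains all points with $z\ge1$ and $y\ge|x|^{4/3}$. The coefficient of $y$ in $q$ is therefore nonnegative on the half-plane $z\ge1$, so that
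$$q=y\,(\lambda+\mu(z-1))+g(x,z),\qquad\lambda,\mu\ge0,$$
with $g$ quadratic. If $\mu=0$, let $H$ be the half-plane $z\ge1$ of the $(x,z)$-plane and put $z_j'=z_j$. If $\mu>0$, let $H$ be the line $z=1$ and put $z_j'=1$. In the latter case
$$q(x_j,y_j,z_j)-q(x_j,y_j,1)=(z_j-1)(\mu y_j+o(y_j)).$$
So in both cases $q(x_j,y_j,z_j)\ge\lambda y_j+g(x_j,z_j')$ for large $j$.

On $H$ we have $\lambda|x|^{4/3}+g(x,z)\ge\gamma$. Hence the quadratic part of $g$ is nonnegative on $0^+H$, and by symmetry on its linear span. Thus $g$ has an affine minorant on $H$, and $g(x_j,z_j')\ge-o(y_j)$. This forces $\lambda=0$ and $\inf_Hg=\gamma$. But $g$ attains its infimum on the polyhedron $H$ at some $(x,z)$, and then $q(x,|x|^{4/3},z)=\gamma$, a contradiction. □

## 3. Thick sets

Our sufficient condition for attainment requires that $F$ contain large balls along every recession ray.

**Definition 2.** Let $0<\theta<1$. A nonempty closed convex set $F\subset\mathbb R^n$ is *$\theta$-thick* if
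$$\limsup_{\tau\to\infty}\frac{\operatorname{dist}(\tau d,\mathbb R^n\setminus F)}{\tau^\theta}=\infty$$
for every unit vector $d\in0^+F$. □

**Theorem 1.** *For $k\in\{2,3\}$, every $\theta_k$-thick set is an $FW_k$-set.*

**Proof:** 1) Suppose a polynomial $f$ of degree at most $k$ has a finite unattained infimum $\gamma$ on the $\theta_k$-thick set $F$. Let $x_j$ be a minimizing sequence with direction $d$. We write points as $\tau d+y=(\tau,y)$ with $y\in d^\perp$. Then $x_j=(\tau_j,y_j)$ with $\tau_j\to\infty$ and $y_j=o(\tau_j)$. By thickness there are $\sigma_i\to\infty$ such that
$$\eta_i=O(\sigma_i^{\theta_k})\ \Longrightarrow\ (\sigma_i,\eta_i)\in F\text{ for large }i.\tag{1}$$
Since $d\in0^+F$, it follows that
$$\text{for every }y\text{ we have }(\tau,y)\in F\text{ for all large }\tau.\tag{2}$$
These properties are preserved by invertible affine changes of the variable $y$. By *testing* a curve $y(\sigma)=O(\sigma^{\theta_k})$ we mean using the inequality $f(\sigma,y(\sigma))\ge\gamma$ for $\sigma=\sigma_i$, $i\to\infty$.

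The coefficient of $\tau^k$ in $f$ equals $\lim f(x_j)/\tau_j^k=0$. The coefficient of $\tau^{k-1}$ is an affine function of $y$. By (2) it is nonnegative everywhere, hence constant.

2) Let $k=2$. Then $f=\lambda\tau+g(y)$ with $\lambda\ge0$ and $g$ quadratic. Let $G$ be the quadratic part of $g$. Testing $y=\sigma^{1/2}w$ gives $\lambda+G(w)\ge0$ for all $w$, so $G\ge0$ by homogeneity. Therefore $f(x_j)\ge\lambda\tau_j-o(\tau_j)$, which implies $\lambda=0$. By (2), $f$ now takes the same values on $F$ as $g$ takes on $d^\perp$. A quadratic bounded below on a linear space attains its infimum, so we have a contradiction.

3) From now on let $k=3$. Then $f=c\tau^2+\tau h(y)+g(y)$ with $c\ge0$, $h$ quadratic and $g$ cubic. Along $y=\sigma^{3/4}w$ we have $f=\sigma^{5/2}h_2(w)+O(\sigma^{9/4})$, where $h_2$ is the quadratic part of $h$. Hence $h_2\ge0$. After an affine change of $y$ we may write $y=(u,v)$ and $h=\|u\|^2+\lambda(v)$ with $\lambda$ affine. Either group of variables may be absent. Sorting the monomials of $g$ by their degree in $u$, we get
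$$f=c\tau^2+\tau\|u\|^2+\tau\lambda(v)+g_0(v)+u^Tg_1(v)+g_2(u,v),$$
where $\deg g_0\le3$, $\deg g_1\le2$ and $|g_2(u,v)|\le C\|u\|^2(1+\|y\|)$.

Along $(u,v)=(0,\sigma^{3/4}w)$, the quotient $f/\sigma^{9/4}$ tends to the value at $w$ of the cubic part of $g_0$. This cubic form is thus nonnegative, hence zero. Next let $B$ be the quadratic part of the vector polynomial $g_1$. Testing
$$(u,v)=\big(-\tfrac12\sigma^{1/2}B(w),\ \sigma^{3/4}w\big)$$
gives $0\le\lim f/\sigma^2=c-\frac14\|B(w)\|^2$ for all $w$. By homogeneity $B=0$. So $g_0$ is quadratic and $g_1$ is affine.

4) For large $j$ we have $C(1+\|y_j\|)\le\tau_j/2$. Since $\frac\tau2\|u\|^2+u^Tg_1\ge-\|g_1\|^2/(2\tau)$, we obtain
$$f(x_j)\ge c\tau_j^2+\tau_j\lambda(v_j)+g_0(v_j)-\frac{\|g_1(v_j)\|^2}{2\tau_j}.\tag{3}$$
The right hand side is $c\tau_j^2+o(\tau_j^2)$, so $c=0$. Now $f(\tau,0,v)=\tau\lambda(v)+g_0(v)$, and by (2) the affine function $\lambda$ is a nonnegative constant. Testing $(0,\sigma^{1/2}w)$ shows as in part 2) that the quadratic part $G$ of $g_0$ is nonnegative. The right hand side of (3) is therefore at least $\lambda\tau_j-o(\tau_j)$, and so $\lambda=0$.

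5) By (2) we now have $g_0\ge\gamma$ everywhere, so $g_0$ has a minimum $\gamma'\ge\gamma$. Translating $v$, we may assume $g_0(v)=\gamma'+G(v)$. Let $L$ be the linear part of $g_1$. If $G(w)=0$, then along
$$(u,v)=\big(-\tfrac12\sigma^{-1/4}Lw,\ \sigma^{3/4}w\big)$$
we have $f=-\frac14\sigma^{1/2}\|Lw\|^2+O(\sigma^{1/4})$, so testing gives $Lw=0$. Thus $L$ vanishes on the kernel of the semidefinite form $G$. Consequently $\|g_1(v)\|^2\le C'(1+G(v))$ for some constant $C'$.

For large $j$, (3) now yields $f(x_j)\ge\gamma'-C'/(2\tau_j)$. Hence $\gamma=\gamma'=f(\tau,0,0)$. By (2) the point $(\tau,0,0)$ lies in $F$ for large $\tau$, a contradiction. □

We now thicken a given cone. Let $D\ne\{0\}$ be a pointed closed convex cone, and fix a linear form $\ell$ of norm one which is positive on $D\setminus\{0\}$. For a rate $\rho$ with $\rho(r)=o(r)$ put
$$F_\rho=\{x\in\mathbb R^n:\ \ell(x)\ge0,\ \operatorname{dist}(x,D)\le\rho(\ell(x))\}.\tag{4}$$

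**Lemma 1.** *The set $F_\rho$ is closed and convex, $0^+F_\rho=D$, and $\Delta_{F_\rho}\le\rho$. For every unit vector $d\in D$ there is $\kappa>0$ such that, for all large $\tau$, the ball with center $\tau d$ and radius $\kappa\rho(\tau)$ lies in $F_\rho$.*

**Proof:** The function $\operatorname{dist}(\cdot,D)-\rho\circ\ell$ is continuous and convex on $\{\ell\ge0\}$, so $F_\rho$ is closed and convex. It contains $D$, whence $D\subset0^+F_\rho$. On $F_\rho$ we have $\operatorname{dist}(x,D)\le\rho(\|x\|)=o(\|x\|)$. This gives the opposite inclusion and the bound on the deviation.

Let $\kappa=\ell(d)/2$, and let $\tau$ be so large that $\rho(\tau)\le\tau$. If $\|h\|\le\kappa\rho(\tau)$, then $\ell(\tau d+h)\ge\kappa\tau$. By concavity,
$$\operatorname{dist}(\tau d+h,D)\le\kappa\rho(\tau)\le\rho(\kappa\tau)\le\rho(\ell(\tau d+h)).\qquad\square$$

**Theorem 2.** *Let $k\in\{2,3\}$, and let $\omega$ be a rate with $\limsup_{r\to\infty}\omega(r)/r^{\theta_k}=\infty$. Then every pointed closed convex cone $D\subset\mathbb R^n$ is the recession cone of an $FW_k$-set $F$ with $\Delta_F\le\omega$. For $k=2$ the cone need not be pointed.*

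**Proof:** If $D=\{0\}$, take $F=D$. For any other pointed cone put $\rho(r)=\min\{\omega(r),r^{7/8}\}$. Then $\limsup\rho(r)/r^{\theta_k}=\infty$, so $F_\rho$ is $\theta_k$-thick by Lemma 1, and Theorem 1 applies.

For $k=2$ and general $D$, let $M=D\cap(-D)$. The cone $D\cap M^\perp$ is pointed. If $F'\subset M^\perp$ is the set obtained for this cone, then $F=F'+M$ is $FW_2$ by (C). It has recession cone $D$ and the same deviation as $F'$. □

**Example 3.1.** The ice-cream cone is not even $qFW$ [12, Example 4.2], and adding a compact convex set does not repair this [12, Proposition 4]. However, for $0<\alpha<1$ the set
$$\{(x,y,z):z\ge0,\ \sqrt{x^2+y^2}\le z+z^\alpha\}$$
has the ice-cream cone as recession cone and is $\theta$-thick for $\theta<\alpha$. It is therefore $FW_2$ if $\alpha>1/2$, and $FW_3$ if $\alpha>3/4$. □

## 4. The lower bound

Theorem 1 fails for $k=2$ if the upper limit in Definition 2 is merely positive, as the epigraph of $x^2+\exp(-x^2)$ from [12, Example 3.2] shows. To see that the exponents in Theorem 2 are optimal we need much more, namely a cone for which *all* sets of smaller deviation fail.

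Fix a sequence $c_1,c_2,\ldots\in(0,1)$ which is dense in $(0,1)$. Let $S\subset[0,1]$ be the set of numbers
$$s=\sum_{i\ge1}s_i4^{-i},\qquad s_i\in\{0,1,2\},\quad s_i=2\text{ for only finitely many }i.$$
Two such expansions which first differ at place $i$ give numbers at distance at least $4^{-i}/3$. In particular the digits are unique, and we may define
$$\beta(s)=\prod_{i:\,s_i=2}c_i\ \in(0,1].$$

**Lemma 2.** *Let $s\in S$.*

*(i) There is $\eta>0$ such that $\beta(s')\le\beta(s)$ for all $s'\in S$ with $|s'-s|<\eta$.*

*(ii) For every $\epsilon>0$ and every nonempty open interval $I\subset(0,\beta(s))$ there is $b\in I$ such that uncountably many $s'\in S$ satisfy $|s'-s|<\epsilon$ and $\beta(s')=b$.*

**Proof:** Choose $m$ with $s_i\ne2$ for all $i>m$. If $|s'-s|<4^{-m}/3$, then $s'$ and $s$ share their first $m$ digits. This gives (i).

For (ii) choose $i>m$ with $4^{1-i}<\epsilon$ and $b:=c_i\beta(s)\in I$. Keep the first $i-1$ digits of $s$, put $s_i'=2$, and choose all later digits freely in $\{0,1\}$. □

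We identify $\mathbb R^3$ with the space of real polynomials $p(X)=p_0+p_1X+p_2X^2$, and write the points of $\mathbb R^4$ as $x=(p,\xi)$. Our cone is
$$D_*=\{(p,\xi)\in\mathbb R^4:\ p(s)\ge\beta(s)|\xi|\ \text{ for all }s\in S\}.$$
It is closed and convex. It is also pointed, since $\pm(p,\xi)\in D_*$ implies $\xi=0$ and $p=0$ on the infinite set $S$.

The next lemma shows that a set without flat asymptotes must reach arbitrarily far beyond most of the hyperplanes defining $D_*$.

**Lemma 3.** *Let $F$ be a $qFW$-set with $0^+F=D_*$, and let $b\in\mathbb R$. Then the linear form $(p,\xi)\mapsto p(s)-b\xi$ is bounded below on $F$ for at most countably many $s\in\mathbb R$.*

**Proof:** Let $E=\{p-b\xi:(p,\xi)\in F\}\subset\mathbb R^3$, where $b\xi$ is read as a constant polynomial. By (A), $E$ and its linear images are closed. Let $N$ be the cone of polynomials which are nonnegative on $\mathbb R$. Since $N\times\{0\}\subset D_*$, we have $E+N\subset E$. In particular $E$ has interior points.

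Suppose $m=\inf\{p(s):p\in E\}$ is finite. Consider the linear map $T(p)=(p(s),p'(s))$. The set $T(N)$ contains every $(a,a')$ with $a>0$, as one sees from the polynomial $a\big(1+\frac{a'}{2a}(X-s)\big)^2$. Hence $T(E)$ contains $(m,\infty)\times\mathbb R$. Being closed, it equals $[m,\infty)\times\mathbb R$.

So $p'(s)$ takes all real values on the face $E_s=\{p\in E:p(s)=m\}$. This face also has the recession direction $(X-s)^2\in\ker T$. It is therefore two-dimensional.

Different values of $s$ give faces in non-parallel supporting planes. The pyramids over these faces, with a common apex in the interior of $E$, have pairwise disjoint nonempty interiors. There can be only countably many of them. □

We can now prove the main result. The idea is to find a family of polynomials in which the minimum value can be lowered by any prescribed amount through an arbitrarily small change of the coefficients. Doing so infinitely often pushes the minimizers to infinity. The nested choice of parameters is modelled on Khintchine's construction of singular vectors in Diophantine approximation [6].

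**Theorem 3.** *Let $k\in\{2,3\}$. Every $FW_k$-set $F\subset\mathbb R^4$ with $0^+F=D_*$ satisfies*
$$\limsup_{r\to\infty}\frac{\Delta_F(r)}{r^{\theta_k}}>0 .$$

**Proof:** Suppose on the contrary that $\delta(x):=\operatorname{dist}(x,D_*)=o(\|x\|^{\theta_k})$ as $\|x\|\to\infty$ in $F$. Since $D_*$ is pointed, there is a linear form $t_0$ with $t_0(x)\ge2\|x\|$ on $D_*$. Then $t_0(x)\ge\|x\|$ for all $x\in F$ of large norm. Adding a constant to $t_0$, we obtain an affine function $t$ with
$$t(x)\ge1+\|x\|\qquad\text{on }F.$$
For $w=(s,z)\in\mathbb R^2$ and $x=(p,\xi)$ put $u_w(x)=p(s)-z\xi$ and
$$f_w(x)=\begin{cases}t(x)+p(s)^2-z^2\xi^2&\text{if }k=2,\\[2pt] t(x)^2+t(x)\,u_w(x)^2+u_w(x)\,\xi^2&\text{if }k=3.\end{cases}$$
This is a polynomial of degree at most $k$ in $x$, with coefficients depending continuously on $w$. The value function $m(w)=\inf_Ff_w\in[-\infty,\infty)$ is upper semicontinuous, being an infimum of continuous functions. For $\mu>0$ let
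$$W_\mu=\{(s,z):s\in S,\ 0\le z\le\beta(s)-\mu\},\qquad W=\bigcup_{\mu>0}W_\mu .$$

1) *For $w\in W_\mu$ the infimum $m(w)$ is finite and attained, and the restriction of $m$ to $W_\mu$ is continuous.*

For $s\in S$ the linear forms $p(s)\pm\beta(s)\xi$ are nonnegative on $D_*$ and have norm at most $2$. Hence
$$p(s)\ge\beta(s)|\xi|-2\delta(x).\tag{5}$$
Let $w=(s,z)\in W_\mu$ and $x\in F$. If $p(s)\ge z|\xi|$, then $p(s)^2\ge z^2\xi^2$ and $u_w(x)\ge0$, so $f_w(x)\ge t(x)^{k-1}$. If $p(s)<z|\xi|$, then (5) gives $|\xi|\le2\delta(x)/\mu$. Using $tu^2+u\xi^2\ge-\xi^4/(4t)$ when $k=3$, we find in all cases
$$f_w(x)\ge t(x)-\frac{4\delta(x)^2}{\mu^2}\quad(k=2),\qquad f_w(x)\ge t(x)^2-\frac{4\delta(x)^4}{\mu^4\,t(x)}\quad(k=3).$$
By assumption $\delta^2=o(t)$ if $k=2$, and $\delta^4=o(t^3)$ if $k=3$. So $f_w(x)\to\infty$ as $\|x\|\to\infty$ in $F$, uniformly in $w\in W_\mu$.

At a fixed point of $F$ the values $f_w$, $w\in W_\mu$, are bounded. Hence there is one compact set $K\subset F$ with $m(w)=\min_Kf_w$ for all $w\in W_\mu$. The claim follows.

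2) *Let $s\in S$ and $w=(s,\beta(s))$. If $u_w$ is unbounded below on $F$, then $m(w)=-\infty$.*

Put $b=\beta(s)$, take $\eta$ from Lemma 2 (i), and let
$$e=\big(b+\eta^{-2}(X-s)^2,\ 1\big).$$
Then $e\in D_*$. Indeed, at $s'\in S$ the polynomial is at least $b\ge\beta(s')$ if $|s'-s|<\eta$, and at least $1\ge\beta(s')$ otherwise. Moreover $u_w(e)=0$. For fixed $x\in F$ and $\lambda\to\infty$ we therefore have $x+\lambda e\in F$ and
$$f_w(x+\lambda e)=\begin{cases}\big(t_0(e)+2b\,u_w(x)\big)\lambda+f_w(x)&\text{if }k=2,\\[2pt] \big(t_0(e)^2+u_w(x)\big)\lambda^2+O(\lambda)&\text{if }k=3.\end{cases}$$
By hypothesis $x$ can be chosen so that the leading coefficient is negative.

3) *Let $w\in W$, $\epsilon>0$ and $-\infty<\alpha<m(w)$. Then there is $w'\in W$ with $\|w'-w\|<\epsilon$ and $m(w')=\alpha$.*

Write $w=(s,z)$, and choose $0<\mu<\epsilon/3$ with $z+2\mu<\beta(s)$. Since $F$ is $qFW$, Lemma 3 applies. Together with Lemma 2 (ii) and part 2), it provides points $s'\in S$ arbitrarily close to $s$ such that
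$$z+\mu<\beta(s')<z+2\mu,\qquad m(s',\beta(s'))=-\infty .$$
Both $(s,z)$ and $(s',z)$ belong to $W_\mu$. By part 1) we can therefore fix such an $s'$ with $|s'-s|<\mu$ and $m(s',z)>\alpha$.

The function $\zeta\mapsto m(s',\zeta)$ is finite and continuous on $[z,\beta(s'))$, because on each compact subinterval the points $(s',\zeta)$ lie in some $W_{\mu'}$. By upper semicontinuity it tends to $-\infty$ as $\zeta\uparrow\beta(s')$. So it takes the value $\alpha$ at some $z'\in(z,\beta(s'))$. The point $w'=(s',z')$ lies in $W$, and $\|w'-w\|<3\mu<\epsilon$.

4) *Construction of an unattained infimum.*

Take any $w_1\in W$ and put $\gamma=m(w_1)-1$. We construct points $w_j\in W$ and $x_j\in F$, and closed discs $U_1\supset U_2\supset\cdots$ in $\mathbb R^2$ of positive radius, with $U_j$ centered at $w_j$, such that
$$m(w_j)=f_{w_j}(x_j)=\gamma+\frac1j,\tag{6}$$
$$|f_w(x)-f_{w_j}(x)|\le\frac1{2j}\qquad\text{for }w\in U_j,\ \|x\|\le j+\|x_j\|.\tag{7}$$
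Given $w_j$, part 1) provides a minimizer $x_j$, and (7) holds for every sufficiently small disc $U_j$. Part 3) then provides $w_{j+1}\in W$ in the interior of $U_j$ with $m(w_{j+1})=\gamma+1/(j+1)$.

Let $w^*\in\bigcap_jU_j$. For $x\in F$ choose $j\ge\|x\|$. Then (6) and (7) give
$$f_{w^*}(x)\ge\gamma+\frac1{2j}>\gamma .$$
On the other hand, $f_{w^*}(x_j)\le\gamma+3/(2j)$ for all $j$. So $f_{w^*}$ has infimum $\gamma$ on $F$ and does not attain it. This contradicts the fact that $F$ is $FW_k$. □

**Corollary 1.** *Let $n\ge4$, $k\in\{2,3\}$ and $0\le\theta<1$. The statement*

> *every pointed closed convex cone in $\mathbb R^n$ is the recession cone of an $FW_k$-set $F$ with $\Delta_F(r)=O(r^\theta)$*

*is true for $\theta>\theta_k$ and false for $\theta<\theta_k$. It is also false with $o(r^{\theta_k})$ in place of $O(r^\theta)$.*

**Proof:** The positive assertion is Theorem 2. Suppose $F\subset\mathbb R^4\times\mathbb R^{n-4}$ is $FW_k$, with recession cone $D_*\times\{0\}$ and $\Delta_F(r)=o(r^{\theta_k})$. Let $P$ be the orthogonal projection onto $\mathbb R^4$. Composing polynomials with $P$ shows that $P(F)$ is $FW_k$, hence closed.

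For $x\in F$, both $\|x-Px\|$ and $\operatorname{dist}(Px,D_*)$ are at most $\Delta_F(\|x\|)$. Hence $\|Px\|\ge\|x\|/2$ for $x\in F$ of large norm, and $\operatorname{dist}(y,D_*)=o(\|y\|^{\theta_k})$ on $P(F)$. Since $P(F)+D_*\subset P(F)$, this implies $0^+P(F)=D_*$, and Theorem 3 is violated. □

**Remark 2.** We do not know whether the statement in Corollary 1 holds for $\theta=\theta_k$. Part 1) of the proof of Theorem 3 is needed for arbitrarily small $\mu$, and this is where $o(r^{\theta_k})$ cannot be replaced by $O(r^{\theta_k})$ in our argument.

## 5. Arbitrarily slow deviation

We conclude by showing that for quadratics the lower bound depends on indefinite objectives, on dimension at least four, and on a cone which is not semialgebraic. In Lemma 4 and Proposition 1, $D\ne\{0\}$ is a pointed closed convex cone, $\rho$ is any rate with $\rho(r)=o(r)$, and $F_\rho$ is given by (4).

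**Lemma 4.** *Let $q(x)=Q(x)+b^Tx+c$ be bounded below on $F_\rho$, where $Q(x)=x^TAx$ and $A=A^T$.*

*(i) We have $Q\ge0$ on $D$, and $Ad=0$ for every $d\in D$ with $Q(d)=0$.*

*(ii) If $q$ does not attain its infimum on $F_\rho$, and $x_j$ is a minimizing sequence with direction $d$, then $Ad=0$ and $Q(x_j)/\|x_j\|$ has a negative limit.*

**Proof:** Let $d\in D\setminus\{0\}$ and $x\in\mathbb R^n$. Since $\rho$ is unbounded, Lemma 1 shows that $x+\tau d\in F_\rho$ for large $\tau$. From
$$q(x+\tau d)=q(x)+\tau(2x^TAd+b^Td)+\tau^2Q(d)$$
we get $Q(d)\ge0$. If $Q(d)=0$, then $2x^TAd+b^Td\ge0$ for all $x$, so $Ad=0$ and $b^Td\ge0$.

In (ii) we have $Q(d)=\lim q(x_j)/\|x_j\|^2=0$, so $Ad=0$. If $b^Td=0$, then $q$ is constant on lines parallel to $d$. It then takes the same values on $F_\rho$ as on $\mathbb R^n$, and its infimum is attained. Hence $b^Td>0$, and $Q(x_j)/\|x_j\|\to-b^Td<0$. □

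**Proposition 1.** *The set $F_\rho$ is $qFW$.*

**Proof:** Since $F_\rho$ has interior points, a quadratic which is convex on $F_\rho$ has $Q\ge0$ everywhere. By Lemma 4 (ii) its infimum is attained when finite. Now apply (B). □

In particular, $D_*$ is the recession cone of sets without flat asymptotes whose deviation grows as slowly as we wish. By Theorem 3, none of those with deviation $o(\sqrt r)$ is Frank-and-Wolfe.

**Theorem 4.** *Let $D\subset\mathbb R^n$ be a closed convex cone, and suppose that $D$ is semialgebraic or that $n\le3$. Then for every rate $\omega$ there is a Frank-and-Wolfe set $F$ with $0^+F=D$ and $\Delta_F\le\omega$.*

**Proof:** As in Theorem 2 we may assume that $D$ is pointed. We may also assume that it is not polyhedral, since otherwise $F=D$ will do. We take $F=F_\rho$ for a rate $\rho(r)\le\min\{\omega(r),\log(1+r)\}$, which is specified below and depends only on $D$ and $\omega$.

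Suppose $q$ has a finite unattained infimum on $F_\rho$, and let $Q,A,x_j,d$ be as in Lemma 4. Put $r_j=\|x_j\|$ and $\rho_j=\rho(r_j)$. Write $x_j=e_j+h_j$, where $e_j$ is the projection of $x_j$ onto $D$. Then $\|e_j\|\le r_j$ and $\|h_j\|\le\rho_j$. To contradict Lemma 4 (ii), it suffices to show $Q(x_j)\ge-o(r_j)$ along a subsequence.

1) Let $D$ be semialgebraic, and take $\rho(r)=\min\{\omega(r),\log(1+r)\}$. By the Łojasiewicz inequality [3, Corollary 2.6.7], if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set with $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^N\le C|f|$ for some $N$ and $C>0$. In view of Lemma 4 (i) we obtain
$$\|Ae\|^N\le C\,Q(e)\qquad\text{for }e\in D,\ \|e\|\le1,$$
where we may assume $N\ge2$. With $\epsilon_j=\|Ae_j\|/r_j$ it follows that
$$Q(x_j)\ge C^{-1}r_j^2\epsilon_j^N-2r_j\epsilon_j\rho_j-\|A\|\rho_j^2 .$$
The first two terms have a nonnegative sum unless $\epsilon_j^{N-1}<2C\rho_j/r_j$. Therefore
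$$\frac{Q(x_j)}{r_j}\ge-2\rho_j\Big(\frac{2C\rho_j}{r_j}\Big)^{1/(N-1)}-\frac{\|A\|\rho_j^2}{r_j},$$
and the right hand side tends to $0$.

2) Let $n\le3$. Since $D$ is not polyhedral, $n=3$ and $D$ has interior points. Call a unit vector $v\in D$ a *corner* if the cone $N_v$ of linear forms which are nonnegative on $D$ and vanish at $v$ is two-dimensional. Corners correspond to the non-smooth boundary points of a planar convex base of $D$, so there are at most countably many. For each corner fix two generators $a_v,a_v'$ of $N_v$.

Call $a\in N_v$ *exposing* if $a>0$ on $D\setminus\mathbb R_+v$. In that case, by compactness,
$$\phi_a(\epsilon):=\max\{\operatorname{dist}(e,\mathbb Rv):e\in D,\ \|e\|\le1,\ a(e)\le\epsilon\}\to0\qquad(\epsilon\downarrow0).$$
We choose $\rho$ so that
$$\rho(r)\,\phi_a(r^{-1/2})\to0\qquad(r\to\infty)\tag{8}$$
for every exposing generator $a$. To this end list the corresponding functions as $\phi_1,\phi_2,\dots$. Choose $0=R_0<R_1<\cdots$ with increasing gaps such that $\phi_i(r^{-1/2})\le(m+1)^{-2}$ for $r\ge R_m$ and $i\le m$. The piecewise affine function $\bar\rho$ with $\bar\rho(R_m)=m$ is a rate, and we take $\rho(r)=\min\{\bar\rho(r),\omega(r),\log(1+r)\}$.

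If $a$ is a combination of $a_v$ and $a_v'$ with both coefficients positive, then $\operatorname{dist}(e,\mathbb Rv)\le Ca(e)$ on $D$, and (8) holds automatically. So every exposing form at a corner has a positive multiple satisfying (8).

3) We continue with the case $n=3$. The form $Q$ is negative at $x_j$ for large $j$. It also takes positive values, since it is nonzero and nonnegative on the interior of $D$. As $Ad=0$, we conclude that $Q=a_1a_2$ for independent linear forms $a_1,a_2$, whose common kernel is $\mathbb Rd=\ker A$.

By Lemma 4 (i), $a_1a_2>0$ on the connected set $D\setminus\mathbb R_+d$. After changing both signs if necessary, both forms are positive there. Thus $d$ is a corner and $a_1,a_2$ are exposing. Passing to a subsequence, relabelling and rescaling, we may assume that $a_1(x_j)<0<a_2(x_j)$ and that $a_1$ satisfies (8).

Let $C$ bound the norms of $a_1$ and $a_2$. Since $a_1(x_j)<0\le a_1(e_j)$, both $|a_1(x_j)|$ and $a_1(e_j)$ are at most $C\rho_j$. In particular $a_1(e_j/r_j)\le r_j^{-1/2}$ for large $j$, and so $a_2(x_j)\le C\big(r_j\phi_{a_1}(r_j^{-1/2})+\rho_j\big)$. Altogether
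$$\frac{|Q(x_j)|}{r_j}\le C^2\rho_j\,\phi_{a_1}(r_j^{-1/2})+\frac{C^2\rho_j^2}{r_j}\to0,$$
which completes the proof. □

**Remark 3.** For quadratics, Theorem 4 shows that four is the least dimension in which the negative part of Corollary 1 holds. For cubics the least dimension is three or four, since planar closed convex cones are polyhedral and hence $FW_3$ by [1, 7]. We have not determined which of the two it is.
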